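# A SHORT CONVERGENCE PROOF FOR A MODIFIED CONJUGATE DESCENT METHOD WITH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, direct proof of M. Sun's global convergence theorem for a modified conjugate descent method with errors. The proof looks only at iterations where the rate of descent along the normalized search direction does not increase. At those iterations a triangle inequality bounds the gradient. We obtain $\liminf\|g_k\|=0$ when the objective is bounded below with Lipschitz gradient, the strong Wolfe parameters satisfy $0<\sigma<1$ and $0<\rho<\sigma/(1+\sigma)$, and the errors satisfy $\|w_k\|\le\gamma_k(q+p\|g_k\|)$ with $\gamma_k\to0$. These assumptions are weaker than the original ones.

*2020 Mathematics Subject Classification.* 90C30, 65K05.

*Key words and phrases.* Conjugate descent method, strong Wolfe conditions, global convergence, errors.

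## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$, and consider the problem

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

Writing $g_k=g(x_k)$, a conjugate gradient method for (1.1) takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

The conjugate descent (CD) method uses

$$\beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^\top d_{k-1}}.$$

Under a strong Wolfe line search its directions are descent directions, but it need not converge; see the survey [4]. Convergence can be restored by taking a fraction of $\beta_k^{\rm CD}$. Tang and Shi [9] did this with two parameters satisfying $\rho<\sigma/(1+\sigma)$, and Lucambio Pérez and Prudente [6] used such a fraction in vector optimization.

A computed direction usually carries an error $w_k$. Bertsekas and Tsitsiklis [2] studied gradient methods under a bound of the form $\|w_k\|\le\gamma_k(q+p\|g_k\|)$, and Li and Wang [5] treated the Dai–Yuan method under such a bound. (Our account of [5] and [9] relies on [8].) Sun [8] then considered the perturbed CD method with

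$$\beta_k=\begin{cases}-\dfrac{\rho\|g_k\|^2}{\sigma g_{k-1}^\top d_{k-1}}, & g_{k-1}^\top d_{k-1}<0,\\[3mm] \dfrac{g_k^\top(g_k-g_{k-1})}{\|g_{k-1}\|^2}, & \text{otherwise}.\end{cases} \tag{1.3}$$

The main result of that paper, [8, Theorem 2.1], states that $\liminf_{k\to\infty}\|g_k\|=0$ if the initial level set is bounded, the gradient is Lipschitz continuous, and

$$0<\sigma<\frac12,\qquad 0<\rho<\frac{\sigma}{\sqrt3+2\sigma},\qquad \gamma_k=O(1/k). \tag{1.4}$$

The proof in [8] has five parts:

1. a sufficient descent estimate;
2. a separate treatment of the iterations at which the error destroys descent;
3. Zoutendijk's condition;
4. the summability of $\|g_k\|^4/\|d_k\|^2$, obtained in the manner of Dai et al. [3];
5. a recurrence for $\|d_k\|^2/\|g_k\|^4$, which leads to a contradiction with the divergence of the harmonic series.

A recurrence of this kind is the standard tool for such methods. It appears in Al-Baali's proof for the Fletcher–Reeves method [1], and it also drives the recent general theorem [7, Theorem 4.3], which concerns methods without errors.

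In this paper we keep only the third part, which we prove in full, and replace the other four by one inequality. Let $t_k=|g_k^\top d_k|/\|d_k\|$ and $\delta=1-\rho(1+\sigma)/\sigma$. We show that

$$t_k\le t_{k-1}\quad\Longrightarrow\quad \delta\|g_k\|\le t_k+2\|w_k\|. \tag{1.5}$$

The line search forces $t_k\to0$, so $t_k\le t_{k-1}$ occurs infinitely often, and the theorem follows. The fact that $t_k\to0$ is due to Wolfe [10] and Zoutendijk [11], and the use of the strong Wolfe condition to control $g_k^\top d_{k-1}$ goes back to [1]. Our contribution is the argument through (1.5), which we have not seen in earlier work.

Section 2 describes the method and contains the whole proof. Section 3 applies the same inequality to errors that do not tend to zero, and Section 4 concludes.

## 2. Convergence of the modified conjugate descent method with errors

The main direction of the method is

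$$s_1=-g_1,\qquad s_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{2.1}$$

with $\beta_k$ given by (1.3). It is perturbed by an error $w_k\in R^n$ and reversed if it then points uphill:

$$d_k=\begin{cases}s_k-w_k, & g_k^\top(s_k-w_k)\le0,\\ -(s_k-w_k), & g_k^\top(s_k-w_k)>0.\end{cases} \tag{2.2}$$

We use the following condition on the errors.

(A) There are $p,q>0$ and numbers $\gamma_k\ge 0$ with $\gamma_k\to0$ such that $\|w_k\|\le\gamma_k(q+p\|g_k\|)$ for all $k$.

**Search A** (strong Wolfe conditions). Find $\alpha_k>0$ with

$$f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^\top d_k, \tag{2.3}$$

$$|g(x_k+\alpha_kd_k)^\top d_k|\le-\sigma g_k^\top d_k. \tag{2.4}$$

The next algorithm is Algorithm 2.1 of [8], with a wider range of parameters.

**Algorithm 2.1.** Choose $x_1\in R^n$, $\sigma\in(0,1)$ and $\rho\in(0,\sigma/(1+\sigma))$. Put $k=1$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Form $d_k$ by (2.1) and (2.2). If $g_k^\top d_k=0$, put $\alpha_k=0$. Otherwise obtain $\alpha_k$ from Search A.

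*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

Our hypotheses on $f$ concern the level set $\Omega=\{x\in R^n: f(x)\le f(x_1)\}$.

(H1) The function $f$ is bounded below on $\Omega$.

(H2) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

**Remark 2.1.** The assumptions of [8, Theorem 2.1] imply ours. A bounded level set is compact, which gives (H1). Lipschitz continuity on an open convex set containing $\Omega$ gives (H2). Finally, (1.4) gives $\gamma_k\to0$ and $\rho<\sigma/(1+\sigma)$.

From now on $\{x_k\}$ is an infinite sequence generated by Algorithm 2.1, so $g_k\neq0$ for all $k$. Conditions (2.3) and (2.4) hold at every iteration, since they are trivial when $g_k^\top d_k=0$ and $\alpha_k=0$. Put

$$a_k=-g_k^\top d_k\ge0,\qquad t_k=\frac{a_k}{\|d_k\|},\qquad \delta=1-\frac{\rho(1+\sigma)}{\sigma}>0,$$

with $t_k=0$ if $d_k=0$. Then $a_k=t_k\|d_k\|$ and $0\le t_k\le\|g_k\|$. Moreover,

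$$\beta_k\ge0,\qquad \beta_ka_{k-1}\le\frac\rho\sigma\|g_k\|^2\qquad(k\ge2). \tag{2.5}$$

Indeed, if $a_{k-1}>0$, this is the first line of (1.3). If $a_{k-1}=0$, then $x_k=x_{k-1}$, and the second line of (1.3) gives $\beta_k=0$.

The first lemma is the classical estimate of [10, 11].

**Lemma 2.1.** *Under* (H1) *and* (H2), $t_k\to0$.

*Proof.* By (2.3), the values $f(x_k)$ are nonincreasing. So all iterates lie in $\Omega$, and $f(x_k)$ converges by (H1). By (2.4) and (H2),

$$(1-\sigma)a_k\le(g_{k+1}-g_k)^\top d_k\le L\alpha_k\|d_k\|^2.$$

Together with (2.3), this gives

$$f(x_k)-f(x_{k+1})\ge\rho\alpha_ka_k\ge\frac{\rho(1-\sigma)}{L}\,t_k^2,$$

which is also true if $d_k=0$. The left side tends to zero. □

**Lemma 2.2.** *If $k\ge2$ and $t_k\le t_{k-1}$, then*

$$\delta\|g_k\|\le t_k+2\|w_k\|. \tag{2.6}$$

*Proof.* By (2.1) and (2.2), $g_k=\pm d_k+\beta_kd_{k-1}-w_k$. Take the inner product with $g_k$. Whichever sign occurs, $|g_k^\top d_k|=t_k\|d_k\|$, and $|g_k^\top d_{k-1}|\le\sigma a_{k-1}$ by (2.4). Hence

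$$\begin{aligned}
\|g_k\|^2&\le t_k\|d_k\|+\sigma\beta_ka_{k-1}+\|g_k\|\|w_k\|\\
&\le t_k\big(\|g_k\|+\beta_k\|d_{k-1}\|+\|w_k\|\big)+\sigma\beta_ka_{k-1}+\|g_k\|\|w_k\|\\
&\le(1+\sigma)\beta_ka_{k-1}+\|g_k\|\big(t_k+2\|w_k\|\big).
\end{aligned}$$

The second line is the triangle inequality. The third uses $t_k\|d_{k-1}\|\le t_{k-1}\|d_{k-1}\|=a_{k-1}$ and $t_k\le\|g_k\|$. By (2.5), $(1+\sigma)\beta_ka_{k-1}\le(1-\delta)\|g_k\|^2$. Subtracting this term and dividing by $\|g_k\|$ gives (2.6). □

**Theorem 2.1.** *Suppose that* (H1), (H2) *and* (A) *hold. Then every infinite sequence generated by Algorithm 2.1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* By Lemma 2.1, the nonnegative sequence $\{t_k\}$ tends to zero, so it cannot be strictly increasing from some index on. Thus $t_k\le t_{k-1}$ for infinitely many $k$. For these $k$, Lemma 2.2 and (A) give

$$(\delta-2p\gamma_k)\|g_k\|\le t_k+2q\gamma_k.$$

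Since $t_k\to0$, $\gamma_k\to0$ and $\delta>0$, we have $\|g_k\|\to0$ along these indices. □

By Remark 2.1, this proves [8, Theorem 2.1] in full.

## 3. Larger errors

Sun [8, Section 4] asks whether larger errors can be allowed. Theorem 2.1 already replaces $\gamma_k=O(1/k)$ by $\gamma_k\to0$. Since neither lemma assumes anything about $w_k$, we can also treat errors that do not tend to zero.

**Corollary 3.1.** *Suppose that* (H1) *and* (H2) *hold and that Algorithm 2.1 generates an infinite sequence. If $\varepsilon\ge0$, $0\le\eta<\delta/2$, and*

$$\|w_k\|\le\varepsilon+\eta\|g_k\|$$

*for all large $k$, then*

$$\liminf_{k\to\infty}\|g_k\|\le\frac{2\varepsilon}{\delta-2\eta}.$$

*Proof.* As above, $t_k\le t_{k-1}$ for infinitely many $k$. For all large such $k$, (2.6) gives $(\delta-2\eta)\|g_k\|\le t_k+2\varepsilon$. Now apply Lemma 2.1. □

**Remark 3.1.** For $\rho$ and $\sigma$ as in (1.4),

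$$\delta>1-\frac{1+\sigma}{\sqrt3+2\sigma}>1-\frac1{\sqrt3}>\frac25.$$

So under (H1) and (H2), throughout the parameter range of [8], any errors with $\|w_k\|\le\|g_k\|/5$ still give $\liminf\|g_k\|=0$.

**Remark 3.2.** A bound of order $\varepsilon$ cannot be avoided. If $\|g_1\|=\varepsilon>0$ and $w_k=-g_1$ for all $k$, then $d_k=0$ and $x_k=x_1$ for all $k$. Thus $\|g_k\|=\|w_k\|=\varepsilon$ at every iteration. We do not claim that the constants in Corollary 3.1 are optimal.

## 4. Conclusion

Sun's convergence theorem follows from the classical fact that $t_k\to0$ and from the inequality (2.6) at the iterations where $t_k$ does not increase. The proof needs no sufficient descent estimate and no recurrence for the size of the search directions, and it covers reversed directions and null steps in the same computation. It also allows unbounded level sets when $f$ is bounded below, a wider range of parameters, and more slowly decaying errors. Determining the largest relative error $\eta$ that preserves convergence is left for further work.
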